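\documentclass[leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\thmtitle}[1]{\textit{(#1).}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ahat}{\widehat{\A}}
\newcommand{\Bhat}{\widehat{\B}}
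\newcommand{\xhat}{\widehat{\x}}
\newcommand{\uhat}{\widehat{\uu}}
\newcommand{\Zbar}{\overline{\Z}}

\begin{document}

\title{\Large Product Weights and Approximate Reachability\\
of Stochastic Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{We give a short proof of the main result of Mandal, Khajenejad
and Mart\'inez: a state that a discrete-time linear system can reach is
approximately reachable under a stochastic ensemble system built from
approximations of its parameters. As in their argument, the runs are
taken to range over all combinations of the approximations. The result
is false for arbitrary runs. Convergence of the averaged final state
then follows from one algebraic identity. The definition also asks for
independent final states. These are obtained when realizations are
drawn afresh, at the cost of one variance bound. We further show that
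the runs can always be chosen so that the full conclusion holds, with
or without fresh draws.}

\medskip
\textbf{Keywords --- Approximate reachability, multi-affine map,
stochastic ensemble system.}
\end{abstract}

\section{Introduction}

Ensemble control concerns the steering of whole families of dynamical
systems, such as populations of nuclear spins~\cite{LK}. A family of
systems also arises when a single plant is known only through random
estimates of its parameters. One would then like to know whether
averages of the estimated trajectories get to the states that the plant
can reach.

\paragraph{Literature Review}
Ensembles of linear systems with noise are treated in~\cite{QZL}, and
control of the mean state under random parameters in~\cite{LZ}.
Mandal, Khajenejad and Mart\'inez~\cite{MKM} introduced the stochastic
ensemble systems considered here. Their main result
\cite[Lemma~3.1]{MKM} says that reachability for the plant implies
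approximate reachability for the ensemble. Their proof, the only one
known to us, averages out one parameter at a time, estimates each of
the errors, and proceeds by induction on time.

We keep their controls, and our weights are implicit in their nested
sums. The identity that replaces their estimates is classical: a
multi-affine map commutes with averaging against product weights. It
underlies the mapping theorem of Zadeh and Desoer~\cite{ZD}, and
averages over all combinations of samples are known in statistics as
product-form estimators~\cite{KCJ}. In Section~\ref{sec:sampling} we
also use Maurey's idea of sampling from the weights of a convex
combination~\cite{Pisier}.

\paragraph{Contributions}
The statement in~\cite{MKM} does not say which approximations each run
uses, nor whether a repeated approximation is drawn again. Its proof
sums over all combinations of them. In that setting, we i) obtain the
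convergence from a single identity, with no intermediate states, error
estimates or induction, and ii) prove the full conclusion for fresh
draws, including the independence of the final states, which is not
checked in~\cite{MKM}. Both are in Theorem~\ref{thm:main}. The same
proof iii) gives the control averaging result \cite[Lemma~3.2]{MKM}
when all combinations are run. Two supplements, not needed for that
proof, address the other readings of the statement. We show iv) that it
holds with no added assumption if the runs may be chosen, and v) that
it fails for arbitrary runs. No result of~\cite{MKM} is used.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm of all the entries of a
vector, a matrix, or a tuple of these. In finite dimension the choice
of norm is immaterial. The variance $\Var\Z:=\E\|\Z-\E\Z\|^2$ is
additive over independent summands. The set $\mathcal{S}^d$ consists of
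the nonnegative vectors in $\real^d$ whose entries sum to one.

\section{Problem Formulation}

The plant is the linear time-invariant (LTI) system
\begin{equation}\label{eq:lti}
  \x(k+1)=\A\x(k)+\B\uu(k),\qquad \x(0)=\x_0,
\end{equation}
with $\A\in\real^{n\times n}$ and $\B\in\real^{n\times m}$. The next
three definitions are those of~\cite{MKM}.

\begin{definition}\label{def:approx}
\thmtitle{Stochastic ensemble approximation}
A sequence $\{\M^{(s)}\}_{s\ge0}$ of independent, uniformly bounded
random matrices is a stochastic ensemble approximation of $\M$ if there
are weights $(w_1,\dots,w_d)\in\mathcal{S}^d$, one vector for each
\emph{level} $d\ge1$, such that $\sum_{s=1}^d w_s\M^{(s)}\to\M$ in
probability as $d\to\infty$.
\end{definition}

Throughout, $\mathcal{X}_0=\{\x_0^{(s)}\}$, $\mathcal{A}=\{\A^{(s)}\}$
and $\mathcal{B}=\{\B^{(s)}\}$ are mutually independent stochastic
ensemble approximations of $\x_0$, $\A$ and $\B$.

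\begin{definition}\label{def:system}
\thmtitle{Stochastic ensemble system}
Let $s_0(\sigma)$, $s_A(\sigma,k)$ and $s_B(\sigma,k)$ be functions
with nonnegative integer values, called indicator functions. Run
$\sigma\ge0$ of the stochastic ensemble system obeys
\begin{equation}\label{eq:ens}
  \xhat(\sigma,k+1)=\Ahat(\sigma,k)\,\xhat(\sigma,k)
                    +\Bhat(\sigma,k)\,\uhat(\sigma,k),
\end{equation}
where the \emph{data} $\xhat(\sigma,0)$, $\Ahat(\sigma,k)$,
$\Bhat(\sigma,k)$ are realizations of $\x_0^{(s_0(\sigma))}$,
$\A^{(s_A(\sigma,k))}$, $\B^{(s_B(\sigma,k))}$.
\end{definition}

\begin{definition}\label{def:reach}
\thmtitle{Approximate reachability}
A state $\x_f$ is approximately reachable from $\x_0$ if, for some time
$K$ and some controls in~\eqref{eq:ens}, the final states
$\{\xhat(\sigma,K)\}_{\sigma\ge0}$ are a stochastic ensemble
approximation of $\x_f$.
\end{definition}

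The word ``realization'' admits two readings, and we treat both. With
\emph{reused draws}, the data are the indicated random variables
themselves. With \emph{fresh draws}, the data are mutually independent,
and each has the distribution of the indicated variable.

Up to time $K$, run $\sigma$ uses $r:=2K+1$ data, with index tuple
\[
  \bigl(s_0(\sigma),\,s_A(\sigma,0),\,s_B(\sigma,0),\,\dots,\,
        s_A(\sigma,K-1),\,s_B(\sigma,K-1)\bigr).
\]

\begin{assumption}\label{ass:all}
\thmtitle{All combinations are run}
Every $\s\in\{1,2,\dots\}^r$ is the index tuple of some run
$\sigma\ge1$.
\end{assumption}

\begin{problem}
Show that a state reachable under~\eqref{eq:lti} is approximately
reachable under~\eqref{eq:ens}.
\end{problem}

\begin{remark}\thmtitle{Comparison with the original formulation}
Assumption~\ref{ass:all} is used in~\cite{MKM} without being stated.
Inequalities (3.5)--(3.7) there sum over $s_0$, $s_B$ and $s_A$ in
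turn, with the other indices held fixed, and the induction repeats this
at each time step. The assumption cannot simply be deleted
(Example~\ref{ex:diag}).
\end{remark}

\section{Control using Product Weights}\label{sec:main}

Fix controls $\uu(0),\dots,\uu(K-1)$ that drive $\x_0$ to $\x_f$
under~\eqref{eq:lti}, and apply them in every run. The final state of a
run is then the following function of its $r$ data:
\[
  F(\xi,P_0,Q_0,\dots,P_{K-1},Q_{K-1})
  :=P_{K-1}\cdots P_0\,\xi+\sum_{k=0}^{K-1}P_{K-1}\cdots P_{k+1}Q_k\uu(k).
\]
This is a polynomial, and it is affine in each argument separately. At
the true parameters $(\z_1,\dots,\z_r):=(\x_0,\A,\B,\dots,\A,\B)$ its
value is $\x_f$.

Let $\{\Z_j^{(s)}\}_s$ be the given approximation of $\z_j$, let
$w_{j,s}$ be its weights at level $d$, and put
$\Zbar_j:=\sum_{s=1}^d w_{j,s}\Z_j^{(s)}$. By
Definition~\ref{def:approx}, $\Zbar_j\to\z_j$ in probability. Since
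$\Zbar_j$ is uniformly bounded, it also converges in mean square, so
\begin{equation}\label{eq:moments}
  \E\Zbar_j\to\z_j,\qquad
  \sum_{s=1}^d w_{j,s}^2\Var\Z_j^{(s)}=\Var\Zbar_j\to0 .
\end{equation}

\begin{theorem}\label{thm:main}
\thmtitle{Reachability implies approximate reachability}
Let $\x_f$ be reachable from $\x_0$ in $K$ steps under~\eqref{eq:lti},
and let Assumption~\ref{ass:all} hold. With either kind of draws, the
final states $\xhat(\sigma,K)$ are uniformly bounded, and there are
weights in $\mathcal{S}^N$ such that
$\sum_{\sigma=1}^N w_\sigma\xhat(\sigma,K)\to\x_f$ in probability as
$N\to\infty$. With fresh draws the final states are also independent,
so $\x_f$ is approximately reachable from $\x_0$.
\end{theorem}

\begin{proof}
The data lie in a fixed ball, on which $F$ is bounded and has some
Lipschitz constant $L$. In particular, the final states are uniformly
bounded. Let $\Y_\s$ be the final state of the first run $\sigma\ge1$
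with index tuple $\s$, and form the convex combination
\[
  \T_d:=\sum_{\s\in\{1,\dots,d\}^r}W_\s\Y_\s,\qquad
  W_\s:=w_{1,s_1}\cdots w_{r,s_r}.
\]
It suffices to show that $\T_d\to\x_f$ in probability. Indeed, for
large $N$ take the largest $d$ for which $\T_d$ involves only runs
$\sigma\le N$, and give the other runs weight zero. This $d$ tends to
infinity with $N$.

\emph{Reused draws.} As $F$ is affine in each argument and continuous,
\begin{equation}\label{eq:key}
  \T_d=\sum_\s W_\s\,F\bigl(\Z_1^{(s_1)},\dots,\Z_r^{(s_r)}\bigr)
      =F\bigl(\Zbar_1,\dots,\Zbar_r\bigr)\to\x_f
  \quad\text{in probability.}
\end{equation}

\emph{Fresh draws.} Distinct runs have independent data, hence
independent final states. Within a run the arguments of $F$ are
independent, so
$\E\Y_\s=F(\E\Z_1^{(s_1)},\dots,\E\Z_r^{(s_r)})$, and therefore
$\Var\Y_\s\le L^2\sum_j\Var\Z_j^{(s_j)}$. The identity
in~\eqref{eq:key}, applied to the means, gives
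$\E\T_d=F(\E\Zbar_1,\dots,\E\Zbar_r)\to\x_f$. Finally, we use
$W_\s^2\le W_\s\,w_{j,s_j}$ and sum out the indices other than $s_j$:
\[
  \Var\T_d=\sum_\s W_\s^2\Var\Y_\s
  \le L^2\sum_{j=1}^r\sum_{s=1}^d w_{j,s}^2\Var\Z_j^{(s)}\to0
\]
by~\eqref{eq:moments}. Hence $\T_d\to\x_f$ in mean square.
\end{proof}

The line~\eqref{eq:key} takes the place of all the estimates and the
induction in the proof of \cite[Lemma~3.1]{MKM}. The paragraph after it
is needed only to obtain independence as well. With reused draws,
independence can fail under Assumption~\ref{ass:all}
(Example~\ref{ex:dep}), so no proof can supply it in that case.

The same argument averages controls, as in \cite[Lemma~3.2]{MKM}. Here
$\B$ is known and $K=1$. In place of $\Bhat$, each run receives a
target $\xhat_f(\sigma)$. It is a realization of
$\x_f^{(s_f(\sigma))}$, where $\{\x_f^{(s)}\}$ is a stochastic ensemble
approximation of $\x_f$.

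\begin{theorem}\label{thm:control}
\thmtitle{Averaging of one-step controls}
Suppose that every triple of positive integers occurs as
$(s_0(\sigma),s_A(\sigma,0),s_f(\sigma))$ for some $\sigma\ge1$, and
that each run has a control with
$\xhat_f(\sigma)=\Ahat(\sigma,0)\xhat(\sigma,0)+\B\uhat(\sigma,0)$.
Then, with either kind of draws, there are a vector $\vv$ and weights
in $\mathcal{S}^N$ such that $\x_f=\A\x_0+\B\vv$ and
$\B\sum_{\sigma=1}^N w_\sigma\uhat(\sigma,0)\to\B\vv$ in probability.
\end{theorem}

\begin{proof}
The preceding proof applies to any map that is affine in each argument.
For $F(\xi,P,\eta):=\eta-P\xi$, it gives weights with
$\B\sum_\sigma w_\sigma\uhat(\sigma,0)\to\x_f-\A\x_0$ in probability.
The range of $\B$ is closed, so it contains the limit.
\end{proof}

\section{On Runs Generated through Sampling}\label{sec:sampling}

One may also read \cite[Lemma~3.1]{MKM} as asserting that suitable
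indicator functions exist. In that form it needs neither
Assumption~\ref{ass:all} nor fresh draws. We keep the notation of
Section~\ref{sec:main}. We use Kolmogorov's strong law of large
numbers~\cite{Durrett}: if $\Y_1,\Y_2,\dots$ are independent and
uniformly bounded, then
$\frac1N\sum_{\sigma=1}^N(\Y_\sigma-\E\Y_\sigma)\to0$ almost surely.

\begin{theorem}\label{thm:choice}
\thmtitle{Approximate reachability with chosen runs}
Let $\x_f$ be reachable from $\x_0$ in $K$ steps under~\eqref{eq:lti}.
There are deterministic indicator functions such that, with either kind
of draws, the final states are independent and uniformly bounded, and
$\frac1N\sum_{\sigma=1}^N\xhat(\sigma,K)\to\x_f$ almost surely. For
these functions, $\x_f$ is approximately reachable from $\x_0$.
\end{theorem}

\begin{proof}
Call the $j$th argument of run $\sigma$ \emph{slot} $i=r\sigma+j$.
By~\eqref{eq:moments}, the weight of any fixed $\Z_j^{(s)}$ of positive
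variance tends to zero as $d\to\infty$. We can therefore choose
$0=d_0<d_1<\cdots$ so that, for each slot $i=r\sigma+j$, the
nonconstant $\Z_j^{(s)}$ with $s\le d_{i-1}$ have total weight at most
$3^{-i}$ at level $d_i$. Pick the index of slot $i$ at random according
to the weights $w_{j,s}$ at level $d_i$, independently for all slots.
With probability at least $1-\sum_{i\ge1}3^{-i}=\frac12$, each slot $i$
picks either a constant or an index in $(d_{i-1},d_i]$. On this event
$G$, no nonconstant variable is picked twice.

Now fill the slots with fresh draws. Counting the randomness of the
indices too, the data are independent. The mean of slot $r\sigma+j$ is
$\E\Zbar_j$ at level $d_{r\sigma+j}$, which tends to $\z_j$ as
$\sigma\to\infty$. So the final states are independent and uniformly
bounded. Their means, which are the values of $F$ at the means of the
data, tend to $\x_f$. By the strong law, the arithmetic mean of the
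final states tends to $\x_f$ almost surely. By Fubini's theorem, this
remains true for almost every fixed choice of the indices.

Fix such a choice in $G$. Only constants are repeated, so the reused
data are mutually independent and have the same joint distribution as
the fresh data. The conclusions thus hold for both.
\end{proof}

\section{Examples and Analysis}

Two scalar examples account for the restrictions in the theorems. In
both, $\B=\B^{(s)}=0$, so the controls have no effect.

\begin{example}\label{ex:diag}
\thmtitle{Arbitrary runs do not suffice}
The constants $\x_0^{(s)}=1+(-1)^s$ and $\A^{(s)}=3(1-(-1)^s)$
approximate $\x_0=1$ and $\A=3$ with uniform weights. The plant reaches
$\x_f=3$ in one step. Take $s_0(\sigma)=s_A(\sigma,k)=\sigma$, so that
every approximation is used, but not every combination. Then
$\xhat(\sigma,0)\in\{0,2\}$ and $\xhat(\sigma,k)=0$ for all $k\ge1$.
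Hence $3$ is not approximately reachable at any time. With the targets
$\x_f^{(s)}=0$, the same runs show that the hypothesis on triples in
Theorem~\ref{thm:control} cannot be deleted either.
\end{example}

\begin{example}\label{ex:dep}
\thmtitle{Reused draws can be dependent}
Let $\A=\A^{(s)}=1$, and let the $\x_0^{(s)}$ be independent uniform
signs, which approximate $\x_0=\x_f=0$. With reused draws,
$\xhat(\sigma,k)=\x_0^{(s_0(\sigma))}$ for all $k$. Under
Assumption~\ref{ass:all} with $K\ge1$, two distinct runs share a value
of $s_0$. Their states are equal and nonconstant, hence dependent.
\end{example}

\section{Conclusion}

The final state of a linear time-varying system is affine in the
initial state and in each of the system matrices separately. When all
combinations are run, averaging the runs with product weights therefore
amounts to running the averaged system, exactly for reused draws and in
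mean for fresh ones. This gives the reachability and control averaging
results of~\cite{MKM}. For reused draws, independence of the final
states can be secured by choosing the runs.

\end{document}
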